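# A Short Proof of Universal Approximation for Sublinear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Martinet's theorem that sublinear log-sum-exp networks approximate every convex body, in both the gauge and the support parametrization. The two bodies defined by a network are polar to each other, so a single estimate covers both cases. Their convexity follows from Jensen's inequality. The only result of convex geometry we need is the bipolar theorem, whose proof is included.

## 1 Introduction

### 1.1 Smooth Approximation of Convex Sets

Smoothing a polytope by a sum of exponentials goes back to Minkowski [1] (see also [2, §27]). Algebraic approximations were later given by Hammer [3] and Firey [4]. An approximating polytope can be obtained from a finite net of the body [5, §1.8], and polarity is a standard way to pass from approximation by points to approximation by half-spaces (see e.g. [6]).

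### 1.2 Neural Approximation of Convex Sets

Calafiore, Gaubert and Possieri [7] showed that log-sum-exp networks with biases approximate continuous convex functions on compact convex sets. Rates appear in [8], and homogeneous networks built on a hard maximum are studied in [9]. These results concern functions rather than parametrized sets.

Martinet [10] introduced a smooth, homogeneous log-sum-exp network without biases, together with two maps that send the unit ball onto a convex body. The main theorem of that paper [10, Theorem 2.1] states that each map produces a dense family of bodies. It underlies the numerical method of [11], which refers to [10] for the proof. We know of no other proof.

### 1.3 Main contributions

The proof in [10] obtains sublinearity from the calculus of convex conjugates, and identifies the image of the gradient map through the theory of support functions. It then gives two separate approximation arguments, one with vertices and support functions, the other with facets and radial functions.

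We prove the same theorem, including the convexity of the represented sets, in three steps: (i) the network lies above its tangent planes; (ii) its two bodies are therefore polar to each other; (iii) a network whose weights are a rescaled net of $K$ approximates $K$ and its polar at once. The error is measured by dilations, because such a bound passes unchanged to polar bodies. This removes the second approximation argument. No result of [10] is used.

## 2 Approximation of convex sets using neural networks

### 2.1 Support functions and polar bodies

Fix $d\ge1$. Let $B\subset\mathbb R^d$ be the closed unit ball and $\mathbb S$ the unit sphere. Write $\mathcal K$ for the family of compact convex sets having $0$ as an interior point, and $d_H$ for the Hausdorff distance. The support function and the polar body of $K\in\mathcal K$ are

$$
h_K(y):=\max_{x\in K}x\cdot y,\qquad K^\circ:=\{y\in\mathbb R^d:h_K(y)\le1\}.
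$$

By definition, polarity reverses inclusions and $(\lambda K)^\circ=\lambda^{-1}K^\circ$ for $\lambda>0$. The bipolar theorem, proved in Appendix A, states that

$$
K^\circ\in\mathcal K\qquad\text{and}\qquad K^{\circ\circ}=K. \tag{1}
$$

### 2.2 Sublinear neural networks

Let $\theta=(\beta,W)$, where $\beta>0$ and $W\in\mathbb R^{d\times m}$ has columns $w_1,\dots,w_m$. The network of [10] is

$$
p_\theta(x):=\beta\|x\|\log\sum_{i=1}^m e^{w_i\cdot x/\|x\|},\qquad p_\theta(0):=0 .
$$

It is positively homogeneous, and smooth away from $0$. A sum of $m$ positive terms lies between its largest term and $m$ times that term, which gives the standard bound (cf. [7, Lemma 2])

$$
\max_i\,\beta w_i\cdot u\ \le\ p_\theta(u)\ \le\ \max_i\,\beta w_i\cdot u+\beta\log m\qquad(u\in\mathbb S). \tag{2}
$$

**Proposition 2.1.** *For every $\theta$ and every $x\in\mathbb R^d$,*

$$
p_\theta(x)=\max_{u\in\mathbb S}\nabla p_\theta(u)\cdot x .
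$$

*In particular, $p_\theta$ is sublinear.*

*Proof.* Both sides are proportional to $\beta$, so take $\beta=1$ and write $p=p_\theta$. Fix $u\in\mathbb S$. The positive numbers $q_i:=e^{w_i\cdot u-p(u)}$ sum to $1$. Put $\bar w:=\sum_iq_iw_i$ and $s:=p(u)-\bar w\cdot u$. By (2), $s\ge0$. For $v\in\mathbb S$, concavity of the logarithm and $u\cdot v\le1$ give

$$
p(v)=p(u)+\log\sum_iq_ie^{w_i\cdot(v-u)}\ \ge\ \bar w\cdot v+s\ \ge\ (\bar w+su)\cdot v, \tag{3}
$$

with equality at $v=u$. By homogeneity, $x\mapsto p(x)-(\bar w+su)\cdot x$ is nonnegative on $\mathbb R^d$ and vanishes on the ray through $u$. Its gradient at $u$ is therefore zero, that is, $\nabla p(u)=\bar w+su$. Hence $\nabla p(u)\cdot x\le p(x)$ for all $x$, with equality on that ray. $\square$

**Remark 2.1.** The first inequality in (3) is the classical Gibbs variational inequality, and $s$ is the entropy of $(q_i)$. Nonnegativity of the entropy is also what drives the argument by conjugation in [10].

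Call $\theta$ *admissible* if $p_\theta>0$ on $\mathbb S$. For such $\theta$, the gauge and support parametrizations of [10] are

$$
\phi^g_\theta(x):=\frac{\|x\|}{p_\theta(x)}\,x,\qquad \phi^h_\theta(x):=\|x\|\,\nabla p_\theta(x),
$$

both with value $0$ at the origin. They represent the sets $\Omega^g_\theta:=\phi^g_\theta(B)$ and $\Omega^h_\theta:=\phi^h_\theta(B)$.

**Proposition 2.2.** *If $\theta$ is admissible, then*

$$
\Omega^g_\theta=\{p_\theta\le1\}\qquad\text{and}\qquad\Omega^h_\theta=(\Omega^g_\theta)^\circ,
$$

*and both sets belong to $\mathcal K$.*

*Proof.* We drop the index $\theta$. For $u\in\mathbb S$ and $0\le t\le1$, homogeneity gives

$$
\phi^g(tu)=\frac{tu}{p(u)},\qquad\phi^h(tu)=t\,\nabla p(u). \tag{4}
$$

The first formula shows that $\Omega^g=\{p\le1\}$. This set is closed and convex by Proposition 2.1. It belongs to $\mathcal K$ because $p$ lies between two positive constants on $\mathbb S$.

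For $x\in\Omega^g$, Proposition 2.1 gives $t\nabla p(u)\cdot x\le t\,p(x)\le1$. Thus $\Omega^h\subset(\Omega^g)^\circ$.

Conversely, let $y\in(\Omega^g)^\circ$. Since $0\in\Omega^h$, we may assume $y\ne0$. Let $t$ be the maximum of $y\cdot v/p(v)$ over $v\in\mathbb S$, attained at $u$. Then $t>0$, and $t\le1$ because $u/p(u)\in\Omega^g$. The function $x\mapsto t\,p(x)-y\cdot x$ is nonnegative on $\mathbb R^d$ and vanishes at $u$, so its gradient there is zero. Hence $y=t\nabla p(u)\in\Omega^h$.

Finally, $\Omega^h=(\Omega^g)^\circ\in\mathcal K$ by (1). $\square$

By these two propositions, $p_\theta$ is the gauge function of $\Omega^g_\theta$ and the support function of $\Omega^h_\theta$.

### 2.3 Universal approximation

The class $\mathcal K^{\mathrm{NN}}$ of [10] contains every $\Omega^g_\theta$ and $\Omega^h_\theta$ with $\theta$ admissible. The following statement therefore includes [10, Theorem 2.1], for each parametrization separately.

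**Theorem 2.1.** *For every $K\in\mathcal K$ and $\lambda>1$, there is an admissible $\theta$ such that*

$$
\lambda^{-1}K^\circ\subset\Omega^g_\theta\subset\lambda K^\circ
\qquad\text{and}\qquad
\lambda^{-1}K\subset\Omega^h_\theta\subset\lambda K. \tag{5}
$$

*Consequently, each of the families $\{\Omega^g_\theta\}$ and $\{\Omega^h_\theta\}$, with $\theta$ admissible, is a dense subset of $(\mathcal K,d_H)$.*

*Proof.* Take $r>0$ with $rB\subset K$, and set $\delta:=(1-\lambda^{-1})r$. By compactness, $K$ is covered by finitely many balls of radius $\delta$ with centers $a_1,\dots,a_m\in K$. Choose $\beta>0$ with $\beta\log m\le\delta$, and put $w_i:=a_i/\beta$.

For $u\in\mathbb S$, some $a_i$ lies within $\delta$ of a point where $x\cdot u$ is maximal on $K$. Together with (2), this gives

$$
h_K(u)-\delta\ \le\ \max_i a_i\cdot u\ \le\ p_\theta(u)\ \le\ h_K(u)+\delta. \tag{6}
$$

Since $h_K(u)\ge r$, we have $\delta\le(1-\lambda^{-1})h_K(u)\le(\lambda-1)h_K(u)$. By homogeneity,

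$$
\lambda^{-1}h_K\le p_\theta\le\lambda h_K\quad\text{on }\mathbb R^d .
$$

In particular, $\theta$ is admissible. By Proposition 2.2, comparing the sets where these three functions are at most $1$ gives the first half of (5). Taking polars gives the second half, by (1).

For density, let $L\in\mathcal K$ with $L\subset RB$. Apply (5) to $K=L^\circ$ for the gauge family and to $K=L$ for the support family. Either way, we obtain a member $\Omega$ with $\lambda^{-1}L\subset\Omega\subset\lambda L$. The map $x\mapsto x/\lambda$ sends each of $L$ and $\Omega$ into the other. Both sets lie in $\lambda RB$, where this map moves points by at most $(\lambda-1)R$. Thus $d_H(L,\Omega)\le(\lambda-1)R$, which tends to $0$ as $\lambda\downarrow1$. $\square$

This completes the proof of the main theorem. The next two statements are by-products, proved in Appendix B.

**Symmetries.** In [10], invariant bodies are produced by averaging the network over a finite group. The construction above shows that invariant networks approximate every invariant body.

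**Proposition 2.3.** *Let $G$ be a finite group of orthogonal maps preserving $K\in\mathcal K$. In Theorem 2.1, $\theta$ can be chosen so that $p_\theta$, $\Omega^g_\theta$ and $\Omega^h_\theta$ are $G$-invariant.*

**Bijectivity.** Density does not require the two maps to be injective, but the changes of variables in [10] do. Injectivity also follows from (3) and (4).

**Proposition 2.4.** *If $\theta$ is admissible, then $\phi^g_\theta$ and $\phi^h_\theta$ are homeomorphisms from $B$ onto their images.*

## 3 Discussion

The table lists what each proof uses, starting from the definition of the network.

| Step | Proof in [10] | Present proof |
|---|---|---|
| Sublinearity | Biconjugation, infimal postcomposition, conjugate of log-sum-exp | Inequality (3) |
| Image of the gradient map | Existence of a body with a given support function, and the geometric description of its gradient | Maximizing a ratio on the sphere |
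| Support case | Approximation by polytopes, bound (2), and the formula for $d_H$ in terms of support functions | Inequality (6) and the bipolar theorem |
| Gauge case | A second polytope and its facet description, bound (2) again, a lemma comparing $d_H$ with radial functions, and an estimate for reciprocals | The same inclusions, applied to the polar body |

The individual tools are classical. Approximating a maximum of linear forms through (2) is common to [7], [10] and this note. The duality between gauge and support functions appears in [10, Appendix E], where it serves to compute Mahler volumes but is not applied to density. Our contribution is to derive this duality for the network directly from (3), and to use it to reduce the theorem to one estimate.

**Limitations.** We have not optimized the width. If $K\subset RB$, taking the $a_i$ to be a maximal $\delta$-separated subset of $K$ and comparing volumes gives $m\le(1+2R/\delta)^d$. As in [10], the theorem does not say whether training finds suitable weights.

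## 4 Conclusion

Universal approximation by sublinear networks follows from Jensen's inequality, a finite covering and polarity. The proof gives explicit weights, and the same network approximates a body in one parametrization and its polar in the other.

## A Reminder on polar bodies

We recall the textbook proof of (1); see [5, §1.6].

Let $K\in\mathcal K$, with $rB\subset K\subset RB$ and $r>0$. The set $K^\circ$ is an intersection of closed half-spaces, and $R^{-1}B\subset K^\circ\subset r^{-1}B$. Hence $K^\circ\in\mathcal K$.

The inclusion $K\subset K^{\circ\circ}$ holds by definition. Let $y\notin K$, let $z$ be a point of $K$ nearest to $y$, and put $v:=y-z\neq0$. For $x\in K$, the function $t\mapsto\|v-t(x-z)\|^2$ on $[0,1]$ is minimal at $0$, so $x\cdot v\le z\cdot v$. Therefore

$$
0<h_K(v)=z\cdot v<y\cdot v .
$$

The point $v/h_K(v)$ lies in $K^\circ$, and its inner product with $y$ exceeds $1$. Thus $y\notin K^{\circ\circ}$. $\square$

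## B Proofs of the additional statements

*Proof of Proposition 2.3.* In the proof of Theorem 2.1, before choosing $\beta$, replace the set of centers by the union of its images under $G$. This set is still finite and contained in $K$, and the corresponding balls still cover $K$. Now $G$ permutes the $w_i$, so $p_\theta$ is invariant. Hence so are $\{p_\theta\le1\}$ and its polar. $\square$

*Proof of Proposition 2.4.* Changing $\beta$ only rescales the maps, so take $\beta=1$ and drop the index $\theta$. By (4), both maps are continuous on the compact set $B$, and $\phi^g$ is injective. It remains to show that $\phi^h$ is injective.

For $m=1$ the function $p$ is linear, so admissibility forces $m\ge2$. The left inequality in (2) is then strict, and $s>0$ in (3). Hence $\nabla p(u)\cdot v<p(v)$ for distinct $u,v\in\mathbb S$.

Let $y=\phi^h(tu)=t\nabla p(u)$ with $t>0$. The function $v\mapsto y\cdot v/p(v)$ on $\mathbb S$ has maximum $t$, attained only at $u$. So $y\neq0$, and $y$ determines both $t$ and $u$. $\square$

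**Remark B.1.** In [10, Proposition 2.2], injectivity is asserted for every positive sublinear function that is differentiable away from $0$. This is too general. A planar lens bounded by two circular arcs has a differentiable support function, whose gradient is constant on the arc of unit normals at each corner. The density theorem is unaffected, and Proposition 2.4 shows that injectivity does hold for the networks.
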